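# Trades in Geo-Graphs: The Limit of Scale-Invariant Contiguity Testing in Planar Graph Partitioning

Claude

*Autonomous unpublished manuscript*

Local search for districting must repeatedly decide whether a proposed move leaves every zone contiguous. When one unit changes zones, the geo-graph model decides this in time independent of the number of units. Balance constraints, however, call for moves that reassign several units at once. This paper asks which patterns of flow between zones preserve this scale invariance. The only obstacle is a *trade*, in which two zones each receive a unit from the other. Consider a planar map with $m$ contiguous zones and $n$ units, each bounded by a simple closed curve. Any move without a trade, including a cyclic exchange among three or more zones, can be tested and executed in $O(s\log m)$ worst-case time, where $s$ is the total size of the moved units' neighborhoods. With trades, every data structure on $\Theta(\log n)$-bit words needs $\Omega(\log n/\log\log n)$ amortized time per operation. This holds even for two equal, hole-free zones of a square grid that exchange two diagonally touching cells. For bounded $s$, these bounds are optimal up to factors of $O(\log\log m)$ and $O(\log\log n)$, respectively.

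*Subject classifications*: plane graph partitioning; political districting; local search; data structure lower bounds.

## 1. Introduction

Political districts must usually be contiguous and nearly equal in population. The second requirement is awkward for a local search that transfers one unit at a time, since a transfer makes one zone larger and another smaller. The classical remedy is to move units together. Kernighan and Lin (1970) exchange a pair of vertices between two sets, while ejection chains (Glover 1996) and cyclic exchanges (Thompson and Psaraftis 1993) pass elements along a path or around a cycle of sets.

Every such move must be checked for contiguity. The geo-graph of King et al. (2012) checks the transfer of a unit $v$ in $O(m^2+m|R(v)|)$ time, where $R(v)$ is the set of units touching $v$. This bound is *scale invariant*: it does not grow when the map is divided more finely. It cannot simply be applied once per unit to a compound move, because a zone may be severed by the unit it loses and repaired, far away, by the unit it gains. Some feasible moves have no feasible first step (see §7).

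This paper determines when scale invariance extends to compound moves. One might expect the exchange of two units to be the easiest case, and long cyclic exchanges the hardest. The reverse is true. Fix a directed graph that specifies which zones may send units to which. The resulting moves admit a scale-invariant algorithm if and only if this graph has no cycle of length two. When it has none, feasibility is decided by a local search among the moved units and two equations per zone. When it has one, no auxiliary data of any kind can restore scale invariance.

Section 2 reviews related work, and §3 introduces terminology. Sections 4 and 5 develop the tools for the positive and negative results, which are stated in §6. Section 7 gives an example, and §8 concludes. All proofs appear in the companion that follows §8.

## 2. Background

Local contiguity tests have concentrated on the transfer of one unit. Macmillan (2001) examines the points where the zone changes along that unit's boundary. King et al. (2012) obtain an exact test by tracking holes in an auxiliary graph, $H(G)$, whose vertices are the zones. King et al. (2015) accelerate this test, and Ludden et al. (2023) treat single transfers in three dimensions. For single transfers in the plane, amortized time polylogarithmic in $m$ can also be obtained by storing $H(G)$ in the biconnectivity structure of Holm et al. (2001).

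The Euler characteristic, which counts components minus holes and can be updated locally, is a standard tool of digital topology (Kong and Rosenfeld 1989). Campion et al. (2026) propose it as a check on districts. By itself it cannot certify contiguity, as a compound move may create a component and a hole together. Exact tests for arbitrary moves follow from dynamic plane graph algorithms (Eppstein et al. 1992), at a cost of $O(\log n)$ amortized time per changed edge. No exact bound independent of $n$ appears to have been given for cyclic exchanges.

Lower bounds are known for unrestricted dynamic connectivity: $\Omega(\log n/\log\log n)$ in digital images (Eppstein 1997) and $\Omega(\log n)$ in graphs (Pătraşcu and Demaine 2006). They do not apply directly to zoning, where every stored state has exactly $m$ connected, labeled parts. Indeed, the geo-graph shows that this restriction can remove all dependence on $n$.

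The lower bound below uses the chronogram method of Fredman and Saks (1989). It borrows signed prefix sums of small magnitude, and their use in planar reductions, from Husfeldt et al. (1996). It takes a tree of bits from Alstrup et al. (1998), and queries that are correct to within one from Husfeldt and Rauhe (2003). The new step is to realize these sums by local trades while two zones remain contiguous throughout.

## 3. Definitions and Terminology

The map satisfies the assumptions of King et al. (2012). It has a set $V$ of $n$ units, each bounded by a simple closed curve, and an exterior $v_0$. Let $G$ be the dual plane multigraph on $V_0=V\cup\{v_0\}$. Its faces correspond to the points where three or more units meet, and each is bounded by a cycle of length at least three. The *augmented neighborhood* $R(v)$ consists of the other vertices that share a face with $v$.

A *zoning* partitions $V$ into zones $A_1,\dots,A_m$, with $m\ge2$. It is *contiguous* if every zone is nonempty and induces a connected subgraph. The current zoning is always assumed contiguous.

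**Definition 1.** A *move* assigns new zones to a set $S$ of units, producing zones $A'_1,\dots,A'_m$. Its *size* is $s=\sum_{v\in S}|R(v)|$. It is *feasible* if the new zoning is contiguous. It contains a *trade* if $A_j\cap A'_k$ and $A_k\cap A'_j$ are both nonempty for some $j\ne k$, and is *trade-free* otherwise.

The next definition extends the pockets of a zone to any set of units.

**Definition 2.** Let $X\subseteq V$ be nonempty. The *sides* of $X$ are the components of $V_0-X$ when vertices sharing a face are considered adjacent. Let $p(X)$ be the number of sides, and let $c(X)$ be the number of components of $G[X]$. Let $\chi(X)=|X|-e(X)+f(X)$, where $e(X)$ and $f(X)$ count the edges and faces of $G$ with all their vertices in $X$.

One side of a zone contains $v_0$, and the others are its pockets. During a move, the moved units must be distinguished from those that stay.

**Definition 3.** The *core* of zone $k$ is $C_k=A_k\cap A'_k$, and its *span* is $W_k=A_k\cup A'_k$. The *blocks* of a move are the nonempty cores, $\{v_0\}$, and the individual units of $S$. In the *block graph*, two blocks are adjacent if they contain vertices that share a face. For a union of blocks $X$, let $h(X)$ be the number of components of the block graph after the blocks in $X$ are deleted.

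The block graph of the empty move is $H(G)$. The faster algorithm will store only the zones that lie along each boundary.

**Definition 4.** A *run* of $X$ is a maximal set of consecutive vertices of $X$ on a face that is not wholly in $X$. Two edges of the face leave the run, and their outer endpoints, which may coincide, are its *flanks*. Every edge leaving $X$ belongs to two runs, so the runs link up into *boundary cycles*. For a union of blocks $X$, the *boundary graph* $\Lambda(X)$ has one edge per run, joining the blocks of its flanks, and has no isolated vertices. Write $\Lambda_k$ for $\Lambda(A_k)$ under the empty move.

An algorithm supports two operations: *testing* a move, and *executing* a feasible move. Upper bounds refer to a random access machine with $\Theta(\log n)$-bit words. Lower bounds refer to the stronger cell-probe model. Here all information kept between operations is stored in words of $w\ge\log_2 n$ bits, with $w$-bit addresses. Only memory accesses are charged, and preprocessing of the map and initial zoning is free.

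**Definition 5.** An algorithm has *test time* $t_q\ge1$ and *execution time* $t_u\ge1$ if every fixed sequence of $a$ tests and $a'$ executions has expected cost at most $at_q+a't_u$, plus a term depending only on the map. It may be randomized, and each test may be wrong with probability at most $1/50$. It is *scale invariant* if, with $w=\Theta(\log n)$, both times are bounded in terms of $m$ and the largest move size.

## 4. Identifying Pockets During a Move

Lemma 1 collects standard consequences of Euler's formula. Since changes in $\chi$ can be computed locally, it reduces counting components to counting sides.

**Lemma 1.** *Let $X\subseteq V$ be nonempty.*

A. *$c(X)=\chi(X)+p(X)-1$.*

B. *If $X$ is connected, it has one boundary cycle for each side, and this cycle contains all edges between $X$ and that side. In general, $X$ has $2c(X)-\chi(X)$ boundary cycles.*

C. *The faces at a unit $v$ have total length at most $6(|R(v)|+1)$.*

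The block graph may undercount sides, since it merges two sides whenever a block meets both. Hence
$$h(X)\le p(X),\quad\text{with equality if and only if no block meets two sides of }X.\tag{1}$$
Cores can be disconnected even when the move is feasible, so equality is not automatic. However, if zone $k$ cuts across zone $j$, then zone $j$ can rejoin its pieces only by cutting back across zone $k$. Lemma 2 makes this precise.

**Lemma 2.** *If a move is feasible and trade-free, then no block meets two sides of any span $W_k$.*

The final lemma of this section gives boundary graphs the structure needed for fast updates. A *cactus* is a multigraph in which every edge lies on at most one cycle.

**Lemma 3.** *In a contiguous zoning, every $\Lambda_k$ is a cactus.*

## 5. Encoding Prefix Sums with Trades

The construction in this section is a bundle of parallel tracks folded into a U. Each column shifts the tracks up or down by one step, so the height of a track records a prefix sum. The fold makes the return journey undo each shift, which allows one column to be changed without repairs elsewhere.

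Fix even integers $J\ge2$ and $\rho\ge6$. *Nodes* are integer points $(i,r)$ with $i+r$ even, and edges join nodes that differ by $(\pm1,\pm1)$. The *upper* nodes have $0\le i\le J$ and $1\le r\le2\rho$. Their mirror images $(i,-r)$ are the *lower* nodes.

**Definition 6.** A *layout* is a graph consisting of the following parts.

1. A *wall*: the zigzag path through the nodes with $i\in\{-2,-1\}$ and $|r|\le2\rho$.
2. An edge from each upper node $(0,r)$, except $(0,\rho)$, to the wall node $(-1,r-1)$.
3. A *closing edge* from $(0,-\rho)$ to the wall node $(-1,-\rho-1)$.
4. For each upper node $(J,r)$, a *turn*: the path running diagonally to $(J+r,0)$ and then diagonally to $(J,-r)$.
5. An edge from each upper node in a column $i\ge1$ to a chosen upper *parent* in column $i-1$, and from each lower node in a column $i<J$ to a chosen lower parent in column $i+1$.

A *switch* replaces the parent of one node by its other candidate. The *route* begins at $(0,-\rho)$, follows parents to column $J$, takes the turn, and follows parents back to column $0$. The layout is *good* if the route ends at $(0,\rho)$.

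For $x\in\{-1,1\}^J$, let $P(i)=x_1+\dots+x_i$. Call $x$ *admissible* if $|P(i)|\le\rho-4$ for all $i$. In the layout $\Gamma(x)$, upper node $(i,r)$ has parent $(i-1,r-x_i)$, and lower node $(i-1,-r)$ has parent $(i,-r-x_i)$. A node with only one candidate takes that candidate.

**Lemma 4.** *Let $x$ be admissible.*

A. *$\Gamma(x)$ is good.*

B. *If $1\le i\le J$, $|y|\le\rho-4$, and $i+y$ is even, then switching $(i,\rho+y)$ in $\Gamma(x)$ gives a good layout if and only if $P(i)\ne y$.*

C. *If $x'$ is admissible and differs from $x$ in one entry, then at most $2\rho$ switches lead from $\Gamma(x)$ to $\Gamma(x')$ through good layouts.*

Rotating a layout by 45 degrees places it on a square grid, where switches become trades.

**Lemma 5.** *Let $g$ be even, with $g/2\ge J+4\rho+5$. Each layout can be assigned a zoning of the $g\times g$ grid into two equal zones, both meeting the outer boundary, that is contiguous if and only if the layout is good. A switch trades two diagonally touching cells, and this move depends only on the node and its new parent.*

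## 6. Main Results

The first theorem characterizes the feasible trade-free moves. The moved units may be numerous, and they may be adjacent or far apart.

**Theorem 1.** *A trade-free move is feasible if and only if the following holds for every zone $k$ that it changes. If $C_k$ is empty, then $A'_k$, which lies in $S$, is nonempty and connected. Otherwise:*

(i) *every component of $G[A'_k-A_k]$ has a neighbor in $A_k$;*

(ii) *$\chi(W_k)+h(W_k)=2$;*

(iii) *$\chi(A'_k)+h(A'_k)=2$.*

*These conditions remain sufficient for moves that contain trades.*

Conditions (i) and (ii) certify that the block graph counts sides correctly, after which (iii) states that the new zone has one component. King et al. (2012) store the number of touching pairs of units for each pair of zones, and the block graph follows from these counts by $O(s)$ corrections. Storing the size and the value of $\chi$ for each zone therefore already gives a scale-invariant test. Boundary graphs reduce its dependence on $m$ to a logarithm.

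**Theorem 2.** *A deterministic data structure of size $O(n)$ tests any trade-free move, and executes any feasible move, in $O(s\log m)$ worst-case time. When a test succeeds, it also reports the number of pockets of each changed zone.*

Hole constraints can thus be enforced at no additional cost. By contrast, the smallest trades admit no scale-invariant test.

**Theorem 3.** *Consider the $g\times g$ grid, with $g$ even and $n=g^2$. Restrict the stored zonings to two contiguous, hole-free zones of equal size, and restrict the moves to trades of two diagonally touching cells. Every algorithm for this problem satisfies*
$$t_q=\Omega\!\left(\frac{\log n}{\log(w\,t_u)}\right).$$
*In particular, $\max(t_q,t_u)=\Omega(\log n/\log\log n)$ when $w=\Theta(\log n)$.*

Together, these theorems give the classification announced in §1.

**Corollary 1.** *Fix $m\ge2$ and a directed graph $F$ on the zones. Allow exactly those moves in which every moved unit passes along an arc of $F$. These moves admit a scale-invariant algorithm on all maps if and only if $F$ has no cycle of length two.*

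The last two results show how little room remains in these bounds. A standard use of balanced trees matches Theorem 3.

**Theorem 4.** *For any integer $2\le d\le n$, arbitrary moves can be tested in $O(s\log s+s\log n/\log d)$ time, and feasible moves executed in $O(sd\log n/\log d)$ time.*

Suppose that $w=\Theta(\log n)$ and $\log^2n\le t_u\le n$. Taking $d=\lfloor\sqrt{t_u}\rfloor$ shows that the optimal test time in Theorem 3 is $\Theta(\log n/\log t_u)$. The dependence on $m$ in Theorem 2 is also nearly optimal.

**Corollary 2.** *For every large $m$, there is a rectangular grid with $m$ zones and at most $m^2$ units on which trade-free moves of two units require $t_q=\Omega(\log m/\log(w\,t_u))$.*

## 7. Example

Divide a disc into inner, middle, and outer rings. Cut each ring into three equal sectors, with the middle ring offset by half a sector. Name the units $I_k,M_k,O_k$, with indices modulo three, so that $I_k$ and $O_k$ both border $M_k$ and $M_{k+1}$. Let $A_k=\{I_k,M_k,O_k\}$, and consider the move that gives $M_{k+1}$ to zone $k$ for every $k$.

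No nonempty proper part of this cyclic exchange is feasible, since some zone would lose its middle unit without receiving another. Single-unit tests therefore cannot approve it. The first row of Table 1 shows that Theorem 1 does.

The second row describes the same construction with two sectors per ring. The move is still feasible, but it is now a trade. The span $W_1$ encloses $I_2$, so the core $\{I_2,O_2\}$ meets two sides, and condition (ii) fails.

**Table 1.** Rotating the middle ring.

| Zones | Vertices, edges, faces of $W_k$ | $\chi(W_k)$ | $p(W_k)$ | $h(W_k)$ | $\chi(A'_k)$ | $h(A'_k)$ |
|---|---|---|---|---|---|---|
| 3 | 4, 5, 2 | 1 | 1 | 1 | 1 | 1 |
| 2 | 4, 6, 2 | 0 | 2 | 1 | 1 | 1 |

## 8. Conclusion

The scale invariance of the geo-graph extends to every move in which no two zones send units to each other, and to no larger pattern of flows. With three or more zones, a designer can therefore hold the number of units in each zone fixed, using cyclic exchanges, without paying more for contiguity as the map is refined.

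The lower bound concerns worst-case sequences on deliberately intricate zones, and does not predict the cost of trades between compact districts. For those, Theorem 1 supplies a quick sufficient test, and Theorem 4 decides the remaining cases. No computational experiments are reported here.

## Companion: Proofs

A face is called *touched* if it contains a moved unit. By Lemma 1C, the touched faces have total length $O(s)$, even when each is counted once for every moved unit on it.

### Proof of Lemma 1

**A.** Work on the sphere. The *star* of a vertex consists of the vertex and its incident open edges and faces. Stars are open and connected, and two stars meet exactly when their vertices share a face. The complement of the drawing of $G[X]$ consists of the $f(X)$ faces wholly in $X$ and the stars of the vertices outside $X$. Hence $G[X]$ has $f(X)+p(X)$ faces. Euler's formula gives $|X|-e(X)+f(X)+p(X)=1+c(X)$.

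**B.** If $X$ is connected, the face of $G[X]$ containing a given side is bounded by a single closed walk. Following this walk, one passes each edge between $X$ and that side exactly once. Between consecutive such edges the walk traverses one run. This is the required boundary cycle, so by part A a connected set has $2-\chi(X)$ boundary cycles. Both $\chi$ and the number of boundary cycles are additive over components, which gives the general formula.

**C.** Let the $a$ faces at $v$ have total length $\ell\ge3a$. Their incidences with $R(v)\cup\{v\}$ form a simple bipartite planar graph with $\ell$ edges. Thus $\ell\le2(a+|R(v)|+1)\le2\ell/3+2(|R(v)|+1)$. ∎

### Proof of Lemma 2

Only a core $C_j$ with $j\ne k$ could meet two sides. Both $A_j$ and $A'_j$ are connected and contain $C_j$. The first avoids $A_k$, and the second avoids $A'_k$. Since the move is trade-free, either $A_j$ also avoids $A'_k$, or $A'_j$ also avoids $A_k$. Hence $C_j$ lies in a connected set disjoint from $W_k$, and therefore in one side. ∎

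### Proof of Lemma 3

Each boundary cycle of $A_k$ gives a closed walk in $\Lambda_k$, and these walks partition its edges. Every other zone is connected and so lies in one side of $A_k$. By Lemma 1B, the walks are vertex-disjoint.

No walk visits two distinct vertices in the cyclic order $i,j,i,j$. To see this, take the four corresponding edges leaving $A_k$, and contract spanning trees of zones $i$, $j$, and $k$, treating $\{v_0\}$ as a zone. The four edges keep their cyclic order around $k$. The two edges from $k$ to $i$ then form a closed curve separating the two edges from $k$ to $j$. This is impossible, as the latter share the endpoint $j$.

If a walk repeats a vertex, cut it there into two shorter closed walks. Since there is no alternation, these have no other vertex in common. Induction on length shows that each walk forms a cactus. ∎

### Proof of Theorem 1

The case of an empty core is immediate, so let $C_k$ be nonempty. As $A_k$ is connected, (i) holds if and only if $W_k$ is connected.

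Suppose (i) and (ii) hold. Lemma 1A gives $h(W_k)=p(W_k)$, so by (1) no block meets two sides of $W_k$. Each side of $W_k$ lies within a side of $A'_k$, and the blocks in $W_k-A'_k$ are single units. Thus no block meets two sides of $A'_k$, and $h(A'_k)=p(A'_k)$. By Lemma 1A, condition (iii) is now equivalent to $c(A'_k)=1$. This proves sufficiency for all moves.

Conversely, let the move be feasible and trade-free. The connected sets $A_k$ and $A'_k$ intersect, so (i) holds. Lemma 2, (1), and Lemma 1A give (ii). The preceding paragraph then gives (iii). ∎

### Proof of Theorem 2

*Maintaining a cactus.* The dynamic trees of Sleator and Tarjan (1983) maintain a forest on $m$ vertices with costs on its edges. They support linking, cutting, finding or changing a root, reading a cost, and adding a constant along a path, each in $O(\log m)$ worst-case time.

Keep a spanning forest of the cactus, recording loops by counters. Each forest edge lies on the fundamental cycle of at most one nonforest edge. Let its cost be a positive integer identifying that edge, or zero if there is none. Updates are handled as follows.

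- To insert an edge between different trees, link them with cost zero.
- To insert an edge within a tree, add its identifier along the tree path. To delete a nonforest edge, subtract its identifier.
- To delete a forest edge, delete the edge named by its cost, if any, then cut, and then reinsert the named edge.

Provided the graph remains a cactus, each update takes $O(\log m)$ time. Roots name the components, and degree counters allow isolated vertices to be discarded and components to be counted.

*Stored data and execution.* For each zone, store $|A_k|$, $\chi(A_k)$, and $\Lambda_k$. The vertices of $\Lambda_k$ are indexed by a balanced search tree, and each run has a pointer to its edge. Since $G$ has $O(n)$ edges, this takes $O(n)$ space.

To execute a move, delete the old runs on touched faces and then insert the new ones. Every intermediate graph is a subgraph of an old or a new $\Lambda_k$, and so is a cactus by Lemma 3. The sizes and the values of $\chi$ are updated from the vertices, edges, and faces at moved units. The total time is $O(s\log m)$.

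*Testing.* A unit lies in at most two spans, so the runs of all spans on touched faces can be listed in $O(s)$ time. The same time suffices to compute every changed $\chi(W_k)$ and $\chi(A'_k)$, to handle empty cores, and to check (i). Reject if one of these checks fails. For each changed zone with a nonempty core, proceed as follows.

1. Temporarily delete from $\Lambda_k$ the runs on touched faces. The remaining edges are exactly the runs of $W_k$ on untouched faces. Their flanks are unmoved, so each zone label now stands for a core or for $\{v_0\}$.

2. Adding the runs of $W_k$ on touched faces would give $\Lambda(W_k)$. Do not insert them. Instead, replace each endpoint that is present in the remaining graph by the name of its component, and search the small graph formed by these edges. This counts the components of $\Lambda(W_k)$ and identifies the component of each flank on a touched face.

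3. Reject unless $\Lambda(W_k)$ has $2-\chi(W_k)$ components. By Lemma 1, it is the union of $p(W_k)=2-\chi(W_k)$ closed walks, one for each side. If the move is feasible, Lemma 2 makes these walks vertex-disjoint, so rejection is correct. If the count is attained, the components correspond exactly to the sides.

4. The sides of $A'_k$ arise by merging sides of $W_k$ through the lost units $A_k-A'_k$. For each lost unit and each face at it, join the unit to the other lost units on that face. If the face has vertices outside $W_k$, they lie in one side, identified by any flank. Join the unit to this side as well. Counting components, including the sides never joined, gives $p(A'_k)$. Reject unless $\chi(A'_k)+p(A'_k)=2$.

Restore the deleted edges in all cases, and accept if no zone causes rejection. Lemma 1A shows that the answer is correct. Over all zones there are $O(s)$ steps, each costing $O(\log m)$. After acceptance, zone $k$ has $p(A'_k)-1=1-\chi(A'_k)$ pockets. ∎

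### Proof of Lemma 4

**A.** The route goes out through the nodes $(i,-\rho-P(i))$ and returns through the nodes $(i,\rho+P(i))$. All of them exist by admissibility.

**B.** If $P(i)\ne y$, the switched node is off the route, which is unchanged. Otherwise the route returns through $(j,\rho+P(j)+2x_i)$ for $j<i$. These heights lie between $2$ and $2\rho-2$, and the route ends at $(0,\rho+2x_i)$.

**C.** Let the vectors differ in entry $i$, and let $P'$ denote the prefix sums of $x'$. First switch $(i,\rho+P'(i))$, which is off the route. Its parent becomes $(i-1,\rho+P(i-1))$.

Next switch, one at a time, the lower nodes of column $i-1$ that have two candidates. Only one is on the route. When it is switched, the route becomes that of $\Gamma(x')$, returning through the node switched first.

Finally, switch the other upper nodes of column $i$ that have two candidates. None is on the new route. Every layout encountered is good, and a column has $\rho$ upper and $\rho$ lower nodes. ∎

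### Proof of Lemma 5

Without its closing edge, a layout is a forest of two trees, because following parents and turns leads to a unique upper node in column $0$. One tree contains the wall, and the other contains $(0,\rho)$. Hence a good layout is a tree, while any other layout is disconnected and contains a cycle.

Draw node $(i,r)$ as the cell $(i+r,i-r)$, and draw each edge as the cell midway between its endpoints. Node cells have two even coordinates, and edge cells have exactly one. The drawn cells therefore induce a subdivision of the layout. The two candidate parent edges of a node occupy diagonally touching cells.

Call $(-2,-2\rho)$ the *root*. Its cell is the unique leftmost cell, and every other node cell is at least two columns to its right. The drawing spans $J+4\rho+3$ rows and columns. Translate it into the right half of the grid so that the root is in the first column of that half and the outer border of the grid is avoided.

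If the layout is a tree, the undrawn cells of the right half are connected. This is true when only the root is drawn, so add leaves one at a time. Before a leaf is added, the eight cells around it are undrawn. Afterward, seven remain undrawn. They form a path containing every undrawn neighbor of the two new cells, so connectivity is preserved.

Now fix one good layout, and let $K$ be the image of its drawing under a half-turn of the grid. For any layout, zone 1 consists of its drawing and the left half minus $K$. Zone 2 consists of $K$ and the undrawn cells of the right half. All drawings have $|K|$ cells, so the zones have equal size. Each contains a corner of the grid, so neither is surrounded.

Because $g$ is even, the root and its image in $K$ lie in different rows. Each is therefore adjacent to its own zone across the center line, and a good layout gives two connected zones. In any other layout, the component without the root is separated from the rest of zone 1. ∎

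### Proof of Theorem 3

Let $g$ be large and set $\lambda=\lceil\log_2n\rceil$. Assume $t_q\le\lambda$, since otherwise there is nothing to prove. Set
$$\rho=2\lambda+8,\qquad Q=\lceil4\rho\lambda t_u\rceil,\qquad b=68wQ\lambda,$$
and let $D$ be the largest integer with $b^D\le g/32$. Then $D\le\lambda$ and $\log b=O(\log(wt_u))$. As $t_q\ge1$, it suffices to prove $t_q\ge D/250$ when $D\ge1$.

*Encoding a tree of bits.* Take a complete $b$-ary tree of depth $D$ with a bit, initially zero, at each nonroot vertex. For a leaf $\ell$, let $\sigma(\ell)$ be the number of ones on its path to the root. Form $x$ by a depth-first traversal. On entering a nonroot vertex, write $(-1,+1)$ if its bit is zero and $(+1,+1)$ if it is one. On leaving it, write $(+1,-1)$ or $(-1,-1)$, respectively. The length is $J\le8b^D\le g/4$, so Lemma 5 applies.

All prefix sums lie in $[-1,2D]$. Changing a bit changes two entries, and the intermediate vector has prefix sums in $[-3,2D+2]$. These vectors are admissible, so by Lemma 4C a bit can be changed with at most $4\rho$ feasible trades.

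Let $i$ be the second position written on entering leaf $\ell$. Then $i$ is even, $P(i)=2\sigma(\ell)$, and $x_i=+1$. For $-1\le a\le D+1$, Lemma 4B shows that testing the switch at $(i,\rho+2a)$ decides whether $\sigma(\ell)=a$. Call this the test $(\ell,a)$. Since $x_i$ is constant, the move submitted depends only on $\ell$ and $a$.

*A random sequence.* Number the vertices at depth $j$ from $0$ to $b^j-1$. In round $\tau$, for each $j=1,\dots,D$, give vertex $\tau\bmod b^j$ at depth $j$ a fresh uniform bit. Then perform $Q$ tests $(\ell,\sigma(\ell)+\xi)$, each with an independent uniform leaf $\ell$ and offset $\xi\in\{-1,0,1\}$.

A round has at most $4\rho D\le Q/t_u$ executions. For sufficiently large $M\ge b^D$, the first $2M$ rounds therefore have expected cost at most $5MQt_q$.

Select a test uniformly from rounds $M+1,\dots,2M$, and let $T$ be its round. Its expected cost is at most $5t_q$. For $1\le j\le D$, let *epoch $j$* consist of rounds $T-b^j+1,\dots,T-b^{j-1}$. Let $\pi_j$ be the probability that the selected test reads a word whose last write before the test occurred in epoch $j$. The epochs are disjoint, so
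$$\sum_{j=1}^D\pi_j\le5t_q.\tag{2}$$

*Little information leaves an epoch.* Fix $j$. Let $Y$ consist of the $b^j-b^{j-1}$ bits assigned at depth $j$ during epoch $j$. They belong to distinct vertices and are still current at the selected test. Let $U$ consist of all other randomness except the selected test's leaf and offset. In particular, $U$ includes the position of that test and the algorithm's coins, with a separate random string for each test. Then $Y$ is uniform and independent of $U$.

Let $Z$ list the addresses and current contents of the words written after epoch $j$ and before the selected test. These writes occur in the $b^{j-1}$ rounds ending with $T$. Averaging over $T$, their expected number is at most $5b^{j-1}Qt_q$. The list has a prefix-free encoding with $2w+1$ bits per word and one final bit. Its entropy therefore satisfies
$$\operatorname{Ent}(Z)\le16wQ\lambda b^{j-1}.$$

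Given $(U,Z)$, draw $Y'$ independently from the conditional distribution of $Y$. The histories $(U,Y)$ and $(U,Y')$ have the same distribution and the same $Z$. They also have the same memory before epoch $j$. Hence, at the selected test, their memories agree at every word that was last written in epoch $j$ in neither history.

If a bit of $Y$ has conditional mean $q$, its two copies differ with probability $2q(1-q)$. By Pinsker's inequality, this is at least its conditional entropy minus $1/2$. By subadditivity of entropy, the expected number of differing bits is at least
$$\operatorname{Ent}(Y\mid U,Z)-|Y|/2\ \ge\ |Y|/2-\operatorname{Ent}(Z).$$
Give both histories the same independent uniform leaf $\ell$. Its ancestor at depth $j$ has different bits in the two histories with probability at least
$$\frac12-\frac1{2b}-\frac{16wQ\lambda}{b}\ \ge\ \frac14 .$$
Bits at all other depths agree. In this event, the two values of $\sigma(\ell)$ differ by exactly one.

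*The test must read the epoch.* Call a history *exposed* at $\ell$ if, for at least one of the three offsets, the selected test errs or reads a word last written in epoch $j$. Each history is exposed with probability at most $3(1/50+\pi_j)$.

Suppose the two values of $\sigma(\ell)$ differ by one, and let $a$ be the first. The test $(\ell,a)$ is among the three possible tests in both histories, and its correct answers differ. If neither history were exposed, the test would use the same coins, read the same contents, and return the same answer in both, without error. This is impossible.

Thus $1/4\le6(1/50+\pi_j)$, which gives $\pi_j>1/50$. Inequality (2) yields $t_q\ge D/250$. The final assertion follows by treating $t_u\le\log n$ and $t_u>\log n$ separately. ∎

### Proof of Corollary 1

If $F$ has no cycle of length two, every allowed move is trade-free, and Theorem 2 applies. Otherwise, use the two zones of such a cycle in the construction of Theorem 3. Append $m-2$ rows to the grid, each forming a zone that never changes. The moves have size $16$, while the required time is unbounded as $g$ grows. ∎

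### Proof of Theorem 4

Store $\chi(A_k)$ for each zone. Store the runs of each boundary cycle, in order, at the leaves of a $(d,2d)$-tree. Each tree node records its parent and the number of leaves under its left siblings. Finding the cycle and rank of a run takes $O(\log n/\log d)$ time, and a split or concatenation takes $O(d\log n/\log d)$ time.

To test a move, locate the $O(s)$ runs on touched faces and sort them by cycle and rank. Their removal leaves some intact cycles and $O(s)$ maximal stretches of surviving runs. The sorted order identifies the two end edges of each stretch. Join the stretches to the new runs at their common edges, and count the resulting cycles for each zone. Lemma 1B then gives $c(A'_k)$, with an empty zone having no cycles. To execute the move, perform the corresponding $O(s)$ splits and concatenations. ∎

### Proof of Corollary 2

Let $g$ be the largest even integer with $g^2\le m$. In the construction of Lemma 5, keep zone 2 and divide zone 1 as follows. The left half minus $K$ is one zone, and each node cell begins a zone of its own. The cell of a parent edge belongs to the parent's zone, and the cell of any other edge belongs permanently to the zone of one endpoint. There are at most $g^2$ zones. Append rows, each a new zone, until there are $m$. The grid then has at most $m^2$ units.

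All zones other than zone 2 are always connected. Zone 2 is connected when the layout is good. Otherwise the drawing contains a cycle, which encloses a cell whose coordinates before translation are both odd. This cell belongs to zone 2 and is separated from the outer border of the right half. The zoning is therefore contiguous if and only if the layout is good.

A switch sends one cell from the old parent's zone to zone 2, and another from zone 2 to the new parent's zone. This move is trade-free and depends only on the node and its new parent. The proof of Theorem 3 now applies unchanged, and $\log g=\Theta(\log m)$. ∎
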